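\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}
\newcommand{\cN}{\mathcal N}\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}\newcommand{\IC}{\mathbb C}
\newcommand{\N}{\mathbb N}\newcommand{\E}{\mathbb E}
\newcommand{\bG}{\mathbf G}\newcommand{\sx}{\mathsf x}
\newcommand{\ft}{\mathfrak t}
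\newcommand{\ltg}{{L^2(\gamma)}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}

\title{Learning Solution Operators of Unknown Polynomial Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic rates in nonlinear operator learning are usually derived from holomorphy, and holomorphy is usually derived from an equation $\cN(x,u)=0$ that the operator solves. We ask how much statistical information is lost in this step when the equation itself is unknown. For solution operators of arbitrary well-posed polynomial equations of degree $k\ge2$ in Hilbert spaces, with input decay $r>1$, output smoothness $t>0$ and white observation noise, we show that the minimax mean squared error is $n^{-\kappa_k/(\kappa_k+1)+o(1)}$, where
\[
\kappa_k=\min\Big\{2t,\ \frac{k(2r-1)+2t}{k+1},\ 2r-1+\frac1{k+1}\Big\}.
\]
Whenever $t>r-\frac12$, this is strictly larger than the exponent $\min\{2t,2r-1\}$ of holomorphic operators. Least squares over sparse ReLU FrameNets attains the faster rate. Estimators that are linear in the data remain at the holomorphic exponent, already for affine-parametric linear equations. The upper bound rests on a new approximation theorem, by which FrameNets converge faster on these classes than best $N$-term polynomial chaos expansions.
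\end{abstract}

\tableofcontents

\section{Introduction}
Operator learning aims to recover a map $G_0:\X\to\Y$ between function spaces from data
\begin{equation}\label{eq:data}
y_i=G_0(x_i)+\sigma\varepsilon_i,\qquad x_i\overset{\rm iid}{\sim}\gamma,\qquad i=1,\dots,n.
\end{equation}
Reinhardt, Wang and Zech \cite{RWZ} analysed least squares over a class of neural operators called FrameNet. Suppose that the coefficients of $x_i$ are independent and uniform with amplitudes of order $j^{-r}$, and that $G_0$ is holomorphic and bounded, with values in a space of smoothness $t$. They proved that the mean squared error is then at most
\begin{equation}\label{eq:holrate}
n^{-\frac{\kappa_\infty}{\kappa_\infty+1}+o(1)},\qquad \kappa_\infty:=\min\{2t,2r-1\}.
\end{equation}
Hoang, Wang and Zech \cite{HWZ} have since shown that this is the minimax rate over a class of holomorphic operators.

In applications, $G_0$ is holomorphic because it solves an equation $\cN(x,u)=0$. The main example of \cite{RWZ} is Darcy flow, $\cN(a,u)=-\nabla\cdot(a\nabla u)-f$, which is a quadratic polynomial in the pair $(a,u)$. So is every linear equation that depends affinely on its input, and so are the Navier--Stokes equations. A statistician who has to learn $G_0$ does not know $\cN$, but may well know that the data come from \emph{some} equation of low degree. Is this knowledge worth anything?

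One might expect that it is not. The state space of the equation is arbitrary and infinite-dimensional, its coefficients are arbitrary bounded multilinear maps, and polynomial systems can formally be made quadratic by adding unknowns. Moreover, as we show below, the worst-case polynomial chaos rate for quadratic equations is no better than for general holomorphic maps. Nevertheless, the degree changes the minimax exponent, and we determine by how much.

\subsection{Outline and Contributions}
The result is simplest when the output is smooth, for instance when finitely many quantities of interest are observed.

\begin{theorem}[Informal]
Let $t\ge r>1$ and $k\ge2$. Over the solution operators of all well-posed polynomial equations of degree at most $k$, the minimax mean squared error is
\[
n^{-\frac{\kappa}{\kappa+1}+o(1)}\qquad\text{with}\qquad\kappa=2r-1+\frac1{k+1}.
\]
It is attained by least squares over sparse ReLU FrameNets. The best linear estimator has $\kappa=2r-1$, for every $k$.
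\end{theorem}

Thus the empirical risk minimizer of \cite{RWZ} benefits from an equation that it is never shown, whereas kernel ridge regression and polynomial projection estimators do not. For quadratic equations and $r$ close to one, the two rates are close to $n^{-4/7}$ and $n^{-1/2}$.

The exponent has a simple explanation. A generic $p$-linear form of norm one on $\R^m$ has $m^p$ entries of size $m^{-1/2}$. On inputs with coordinates of size $m^{-r}$, its mean square is $(m^p)^{-(2r-1+1/p)}$. A holomorphic map may contain such forms for every $p$, which leads to the exponent $2r-1$. The Taylor terms of a solution operator also have all orders, but they are composed of tensors with at most $k+1$ indices. We prove that no such composition is harder to learn than a single generic tensor with $p=k+1$.

Section \ref{sec:regression} states the statistical results for all $r>1$ and $t>0$. Section \ref{sec:approx} contains the approximation theory behind the upper bound. We expand the solution in trees and compress each tree to a tensor network of low rank. The main difficulty is that the same random input enters many leaves of a tree, so that a small error in the tensor need not be small in $L^2(\gamma)$. We show that the discrepancy consists of trees with fewer leaves and remove it recursively. Section \ref{sec:applications} gives two examples. The proofs are in the appendices.

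\subsection{Existing Results}
\paragraph*{Statistical Theory for Holomorphic Operators}
Finite smoothness does not allow algebraic rates \cite{AMP}. The rate \eqref{eq:holrate} is from \cite{RWZ}; see \cite{BFN} for a survey. The matching lower bound of \cite{HWZ} concerns a larger class, in which boundedness is required only on an $\ell^1$-neighbourhood of the inputs. In a white noise version of the model, they attain the same rate with linear projection estimators. These results therefore give no statistical reason to use a neural network. We use the oracle inequality and the entropy bound of \cite{RWZ} as they stand.

\paragraph*{Approximation of Solution Operators}
Holomorphy is obtained from the implicit function theorem in \cite{CCS}. It yields sparse polynomial expansions, which the networks of \cite{SZ,HSZ,RWZ} emulate. For a specific PDE, a network may instead emulate a numerical solver, as in \cite{KPRS}. This can be much more efficient, but uses structure that we do not assume. Sparse expansions are compared in \cite{BCD} with tensor formats that separate the parametric coordinates.

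Our tensor networks separate the arguments of the Taylor terms, as in \cite{BNK} and in the work of Alger, Christierson, Chen and Ghattas \cite{ACCG}, which is closest to our construction. The error bounds of \cite{ACCG} concern a derivative of fixed order and use only its boundedness and the decay of the input covariance, so they do not depend on the degree of an equation. Our basic truncation step is a variant of the hierarchical singular value decomposition \cite{Gra,Ose}; see \cite{SU,BNS} for its rates on Sobolev and compositional classes. We combine it with Maurey's sampling argument \cite{Pis}.

\paragraph*{Linear and Nonlinear Estimators}
The risk of a linear estimator depends only on second moments of the signal. This is the classical source of its suboptimality \cite{DLM,DJ}, and our lower bound uses the same principle. Networks are known to outperform linear estimators when smoothness is spatially inhomogeneous \cite{Suz} or when the relevant coordinates are unknown \cite{OS}. In our setting the targets are uniformly analytic, and the ordering of the coordinates is known.

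\subsection{Notation}
We fix $r>1$ and $t,R,\sigma>0$, and abbreviate $s:=r-\frac12$. Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters of a statement, but never on $n$, $N$ or $G_0$. The same applies to $\lesssim$, $\simeq$ and $o(1)$. The norm of a multilinear map is its supremum over the product of the unit balls, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. All Hilbert spaces are separable, and $\X_\IC$ denotes the complexification of $\X$.

\section{Regression over Classes of Solution Operators}\label{sec:regression}
\subsection{Problem Formulation}
Let $\X$ and $\Y$ be real Hilbert spaces with orthonormal bases $(\psi_j)_{j\in\N}$ and $(\eta_i)_{i\in\N}$. The space $\Y_t\subset\Y$ is defined by the norm $\|v\|_{\Y_t}^2=\sum_i i^{2t}|\langle v,\eta_i\rangle|^2$. Let $\pi$ be the uniform product measure on $U=[-1,1]^\N$, and set
\[
\sx(z):=R\sum_{j\in\N}j^{-r}z_j\psi_j,\qquad K:=\sx(U),\qquad\gamma:=\sx_\#\pi.
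\]
We write $L_\nu$ for the tensorized Legendre polynomials, normalized in $L^2(\pi)$. The data follow \eqref{eq:data}, where the $\varepsilon_i$ are independent Gaussian white noise processes indexed by $\Y$, independent of the design. This is the product design of \cite[Theorem 3.15]{RWZ}, with orthonormal bases and weights $\theta_j=1/j$.

\begin{definition}\label{def:class}
Let $k\ge2$ and $M\ge2$. The class $\cS_k=\cS_k(M)$ consists of all maps $G=\cC\circ u:K\to\Y$ for which there exist real Hilbert spaces $V,W$ and a map $\cN:\X\oplus V\to W$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\cN(v)=\sum_{j=0}^k\cN_j(v,\dots,v)$, where $\cN_j$ is $j$-linear with norm at most $M$;
\item $u:K\to V$ is continuous, and $\cN(x,u(x))=0$ and $\|u(x)\|_V\le M$ for all $x\in K$;
\item $\partial_u\cN(x,u(x)):V\to W$ has an inverse of norm at most $M$ for all $x\in K$;
\item $\cC:V\to\Y_t$ is linear with norm at most $M$.
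\end{enumerate}
\end{definition}

None of $V$, $W$, $\cN$ and $\cC$ is known to the statistician. No locality, sparsity or compactness is imposed on $\cN$.

\paragraph*{Empirical Risk Minimization}
For $N\ge2$, let $\bG(N)$ be the set of operators $\sx(z)\mapsto\sum_i g_i(z)\eta_i$, where $g$ is a ReLU network with depth at most $\lceil\log^4N\rceil$, width at most $N$ (including the input and output layers), at most $N$ nonzero parameters, all in $[-1,1]$, and $\sup_{z\in U}\|g(z)\|_2\le4M^2$. This is the FrameNet class $\bG_{\rm FN}(\sigma_1,\lceil\log^4N\rceil,N,N,1,4M^2)$ of \cite{RWZ}. An empirical risk minimizer (ERM) is
\[
\hat G_n\in\operatorname*{arg\,min}_{G\in\bG(N)}\ \frac1n\sum_{i=1}^n\Big(\|G(x_i)\|_\Y^2-2\langle y_i,G(x_i)\rangle\Big).
\]

\paragraph*{Linear Estimators}
An estimator $\tilde G$ is called \emph{linear} if for every $\phi\in L^2(\gamma;\Y)$
\begin{equation}\label{eq:linear}
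\langle\tilde G,\phi\rangle_\ltg=h_0+\sum_{i=1}^n\langle y_i,h_i\rangle,
\end{equation}
where $h_0\in\R$ and $h_i\in\Y$ may depend on $\phi$ and, measurably, on the whole design. Examples are kernel ridge regression, posterior means under Gaussian priors and polynomial least squares, with any tuning that does not use the outputs.

\subsection{Main Results}
Define
\begin{equation}\label{eq:kappa}
\kappa_k:=\min\Big\{2t,\ \frac{2(ks+t)}{k+1},\ 2s+\frac1{k+1}\Big\}
=\begin{cases}2t&\text{if }t\le s,\\
2s+\frac{2(t-s)}{k+1}&\text{if }s\le t\le r,\\
2s+\frac1{k+1}&\text{if }t\ge r.\end{cases}
\end{equation}
If $t\le s$, then $\kappa_k=\kappa_\infty$ for all $k$. If $t>s$, then $\kappa_k$ decreases strictly to $\kappa_\infty$ as $k\to\infty$. The next two theorems are proved in Appendix \ref{app:stat}.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Let $k\ge2$, $M\ge2$ and $\tau>0$. The following holds for all $n\ge2$.
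\begin{enumerate}
\item With $N=\lceil n^{1/(\kappa_k+1)}\rceil$, a measurable ERM over $\bG(N)$ exists, and every such ERM satisfies
\[
\sup_{G_0\in\cS_k}\E_{G_0}\|\hat G_n-G_0\|_\ltg^2\le Cn^{-\frac{\kappa_k}{\kappa_k+1}+\tau}.
\]
\item Every estimator $\tilde G$ satisfies
\[
\sup_{G_0\in\cS_k}\E_{G_0}\|\tilde G-G_0\|_\ltg^2\ge cn^{-\frac{\kappa_k}{\kappa_k+1}}.
\]
This remains true if one admits only linear equations $A(x)u=f$, where $A$ is a polynomial of degree at most $k-1$ with $\|A(x)-I\|\le\frac12$ on $K$.
\end{enumerate}
\end{theorem}

By the last assertion, only the total degree matters. Equations that are quadratic in the state have the same exponent as affine-parametric linear equations.

\begin{theorem}[Linear Estimators]\label{thm:linear}
Let $k\ge2$, $M\ge2$ and $\tau>0$. Then for all $n\ge2$
\[
cn^{-\frac{\kappa_\infty}{\kappa_\infty+1}-\tau}\le\inf_{\tilde G\ {\rm linear}}\ \sup_{G_0\in\cS_k}\E_{G_0}\|\tilde G-G_0\|_\ltg^2\le Cn^{-\frac{\kappa_\infty}{\kappa_\infty+1}+\tau}.
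\]
The lower bound already holds for equations $A(x)u=f$ with $A$ affine and $\|A(x)-I\|\le\frac12$ on $K$.
\end{theorem}

\begin{remark}[Comparison with holomorphy]
By Lemma \ref{lem:extension} below, all elements of $\cS_k$ satisfy the holomorphy assumption of \cite{RWZ}, with a common bound on a common bounded open set $O\subset\X_\IC$. Conversely, for each $k$, the operators that prove Theorem \ref{thm:minimax} (ii) are polynomials that are uniformly bounded on every such $O$. Rescaling them and letting $k\to\infty$ shows that \eqref{eq:holrate} is the minimax rate also for the class of \cite{RWZ}, a case not covered by \cite[Remark 2.3]{HWZ}. The gain in Theorem \ref{thm:minimax} is therefore due to the equation, and not to the choice of norm in the holomorphy assumption.
\end{remark}

\begin{remark}[Sub-Gaussian noise]
The proof of Theorem \ref{thm:minimax} (i) also applies to the $\Y$-valued sub-Gaussian noise of \cite{RWZ}. For $t\ge r$, part (ii) uses only operators with values in $\R\eta_1$, so it holds for Gaussian noise along $\eta_1$ as well.
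\end{remark}

\section{Approximation of Solution Operators with FrameNet}\label{sec:approx}
The proofs for this section are given in Appendix \ref{app:approx}.

\subsection{Approximation Rates}
\begin{theorem}[Network approximation]\label{thm:approx}
Let $k\ge2$, $M\ge2$ and $\tau>0$. Then for all $N\ge2$
\[
c(N\log^5N)^{-\kappa_k}\le\sup_{G_0\in\cS_k}\ \inf_{G\in\bG(N)}\|G-G_0\|_\ltg^2\le CN^{-\kappa_k+\tau}.
\]
\end{theorem}

For $t>s$, this rate cannot be obtained by emulating a sparse polynomial chaos expansion term by term.

\begin{proposition}[Polynomial approximation]\label{prop:poly}
Let $k\ge2$, $M\ge2$, $\tau>0$ and $N\in\N$.
\begin{enumerate}
\item There is a subspace of $L^2(\gamma;\Y)$ of dimension at most $N$ from which every $G_0\in\cS_k$ has squared distance at most $CN^{-\kappa_\infty+\tau}$.
\item There is $G_0\in\cS_2$ whose best $N$-term approximation in the basis $(L_\nu\eta_i)_{\nu,i}$ has squared error at least $cN^{-\kappa_\infty-\tau}$.
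\end{enumerate}
\end{proposition}

\subsection{Tree Expansions}\label{sec:trees}
The equation enters only through the following uniform version of the implicit function theorem.

\begin{lemma}\label{lem:extension}
There are $\varrho>0$ and $M_1\ge1$, depending only on $k,M,r,R$, such that every $u$ in Definition \ref{def:class} extends holomorphically to $O=\{x\in\X_\IC:\operatorname{dist}(x,K)<\varrho\}$ with $\|u\|\le M_1$. For $x,x+h\in O$, the increment $v=(h,u(x+h)-u(x))$ satisfies
\begin{equation}\label{eq:fixed}
v=B_1h+\sum_{j=2}^kB_j(v,\dots,v),
\end{equation}
where $B_j=B_j(x)$ is $j$-linear, depends continuously on $x$, and has norm at most $M_1$.
\end{lemma}

Comparing homogeneous parts in \eqref{eq:fixed} shows that the Taylor terms of $v$ are $v_1=B_1h$ and
\[
v_p=\sum_{j=2}^k\ \sum_{\substack{p_1+\dots+p_j=p\\p_1,\dots,p_j\ge1}}B_j(v_{p_1},\dots,v_{p_j}),\qquad p\ge2.
\]
This is the familiar expansion in ordered rooted trees. Each of the $p$ leaves carries $B_1h$, and an internal vertex with $j\in\{2,\dots,k\}$ children carries $B_j$. Such a tree has fewer than $2p$ vertices, so there are at most $16^p$ of them.

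We will split $h$ into dyadic blocks. Fix a power of two $J$. For $m\in\{J,2J,4J,\dots\}$, let $I_m=\{m,\dots,2m-1\}$ and $z_{[m]}=(z_j)_{j\in I_m}$. A \emph{word} is a finite sequence $w=(m_1,\dots,m_p)$ of such numbers, with repetitions allowed. We write $\Pi(w)=m_1\cdots m_p$, with $\Pi(\emptyset)=1$.

\begin{definition}\label{def:tree}
Let $q\in\N$ and $w=(m_1,\dots,m_p)$. Take a rooted tree with leaves $1,\dots,p$, in which every internal vertex has between $2$ and $k$ children, and a complex Hilbert space $V_e$ for each vertex $e$. At a leaf $a$, set $v_a(z)=T_az_{[m_a]}\in V_a$, with $T_a$ linear of norm at most $m_a^{-r}$. At an internal vertex $e$ with children $e_1,\dots,e_j$, set $v_e=T_e(v_{e_1},\dots,v_{e_j})\in V_e$, with $T_e$ multilinear of norm at most one. Then
\[
Q(z)=Av_{\rm root}(z),\qquad A:V_{\rm root}\to\IC^q\text{ linear},\quad\|A\|_{\rm HS}\le1,
\]
is called a \emph{tree polynomial of type $w$}. It has \emph{rank at most $D$} if it is zero, or if it has such a representation with all $\dim V_e\le D$ and all $m_a\le D$. The tree polynomials of type $\emptyset$ are the constants of norm at most one. We write $\cT(w)$ for the set of tree polynomials of type $w$, and $\cK(w)$ for its convex hull.
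\end{definition}

The set $\cK(w)$ is balanced and lies in a finite-dimensional space of homogeneous polynomials of degree $p$. For $Q=\sum_\nu Q_\nu z^\nu$ we use the coefficient norm
\[
\cn Q^2:=\sum_\nu\|Q_\nu\|^2=\E\|Q(\omega)\|^2,
\]
where the $\omega_j$ are independent and uniform on the unit circle. If all $|z_j|\le1$, then $\|v_a(z)\|\le m_a^{-s}$. Hence every $Q\in\cK(w)$ satisfies $\|Q(z)\|\le\Pi(w)^{-s}$ for such $z$, and $\cn Q\le\Pi(w)^{-s}$.

\subsection{Compression}\label{sec:compression}
A \emph{circuit} computes a function of $z\in U$ by gates of three kinds: real affine combinations, products of two values, and the ReLU. Complex numbers are stored as pairs. A circuit has \emph{cost at most $H$} if $H$ bounds the number of gates and edges, the indices $j$ of the inputs used, and the moduli of all coefficients and of all gate values on $U$. In this subsection $w$ has length $p$, constants depend only on $k$ and on an auxiliary integer $b\ge1$, and all circuits have depth at most $C(p+1)$.

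\begin{lemma}[Compression of coefficients]\label{lem:compress}
Let $D\ge q$ and $Q\in\cK(w)$. Then there is $\tilde Q\in2b\,\cK(w)$ with
\[
\cn{Q-\tilde Q}\le C3^p\,\Pi(w)^{-s}D^{-1/2}
\]
that is computed by a circuit of cost at most $C(p+1)\min\{D^{k+1},q\Pi(w)\}^{1+1/b}$.
\end{lemma}

The coefficient norm does not control the $L^2(\pi)$-norm uniformly in the dimension. For example, $\sum_{j\in I_m}z_j^2$ has coefficient norm $\sqrt m$ and mean $m/3$. We therefore introduce the linear \emph{centering operator}
\[
\cZ z^\nu:=\prod_{j:\,\nu_j>0}\big(z_j^{\nu_j}-\E_\pi z_j^{\nu_j}\big),
\]
which plays the role of Wick ordering. For $S\subseteq\{1,\dots,p\}$, let $w\setminus S$ be the subword obtained by deleting the positions in $S$.

\begin{lemma}[Centering]\label{lem:center}
Every homogeneous polynomial $Q$ of degree $p$ satisfies $\|\cZ Q\|_{L^2(\pi)}\le2^{p/2}\cn Q$. If $Q\in\cK(w)$, then
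\begin{equation}\label{eq:center}
\cZ Q-Q\in\sum_{\emptyset\ne S\subseteq\{1,\dots,p\}}\big(\sqrt{|S|}\,J^{-s}\big)^{|S|}\,\cK(w\setminus S).
\end{equation}
\end{lemma}

Since the approximant in Lemma \ref{lem:compress} stays in a fixed multiple of $\cK(w)$, we can apply \eqref{eq:center} to the compression error and then compress the correction terms in turn. The operator $\cZ$ itself never has to be evaluated by a circuit.

\begin{proposition}[Compression in $L^2$]\label{prop:compress}
Suppose that $J^s\ge18bp$ and $0<\epsilon\le q^{-1/2}\Pi(w)^{-s}$. Then for every $Q\in\cK(w)$ there is a polynomial $\tilde Q$ with $\|Q-\tilde Q\|_{L^2(\pi)}\le C^{p+1}\epsilon$ that is computed by a circuit of cost at most
\[
C^{p+1}\max_{1\le\Pi\le\Pi(w)}\min\big\{(\epsilon\Pi^s)^{-2(k+1)},\ q\Pi\big\}^{1+1/b}.
\]
\end{proposition}

To prove Theorem \ref{thm:approx}, we take $J\simeq\log^2N$. The relevant trees then have $p=o(\log N)$ leaves, so that factors $C^p$ are harmless. The coordinates $z_j$ with $j<J$ are expanded in Legendre polynomials, whose indices are treated as additional output indices.

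\section{Applications}\label{sec:applications}
In both examples we use real Fourier bases on the torus, ordered by frequency. The bounds are uniform over all equations with the same constant $M$. They therefore persist if the model contains further unknown terms of degree at most two, local or not, as long as it remains well posed in the sense of Definition \ref{def:class}. The lower bounds of Section \ref{sec:regression} concern the whole class and not an individual PDE.

\subsection{Darcy Flow with Smoothed Observations}
Let $\X=H^{r_0}(\mathbb T^d)$ with $r_0>d/2$, let $V$ be the mean-zero subspace of $H^1(\mathbb T^d)$, and let $W=V'$. Consider
\[
\cN(a,u)=-\nabla\cdot((\bar a+a)\nabla u)-f,
\]
with unknown $f\in W$ and $\bar a\in L^\infty$, where $\bar a+a\ge a_{\min}>0$ for all $a\in K$. The embedding $\X\subset L^\infty$ and the Lax--Milgram lemma give conditions (a)--(c) with $k=2$. Let $\cC$ be convolution with an unknown smooth kernel, and let $\Y=L^2(\mathbb T^d)$. Then (d) holds with $t=r$, and Theorem \ref{thm:minimax} gives
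\[
\E_{G_0}\|\hat G_n-G_0\|_\ltg^2\le Cn^{-\frac{6r-2}{6r+1}+\tau},
\]
compared with the exponent $\frac{6r-3}{6r}$ in \eqref{eq:holrate}. For unsmoothed observations, \cite[Theorem 4.2]{RWZ} chooses the input norm so that $t\le r-\frac12$. With those parameters our bound agrees with theirs.

\subsection{Stationary Navier--Stokes Flow}
Let $\X=\Y=W$ be the space of mean-zero, divergence-free fields in $L^2(\mathbb T^2;\R^2)$, let $P$ be the orthogonal projection onto it, and let $V=H^2\cap\X$. Consider
\[
\cN(x,u)=-\mu\Delta u+P(u\cdot\nabla u)-x
\]
with unknown viscosity $\mu>0$. If $R/\mu^2$ is small enough, the contraction principle gives a solution branch satisfying (b) and (c). We observe the full velocity field, so $\cC$ is the identity and $t=1$. For $1<r<\frac32$ we obtain $\kappa_2=\frac{4r}3$, whereas $\kappa_\infty=2r-1$.

\section{Conclusions}
When $t>r-\frac12$, the existence of a polynomial equation behind the data improves the minimax exponent of operator learning, by an amount proportional to $1/(k+1)$. Sparse FrameNets realize this improvement and linear estimators do not. Our results concern exact minimizers of the empirical risk. We do not know whether the faster rate can be attained in polynomial time. The exponents for dependent input coordinates, and for $\Y$-valued noise when $t<r$, also remain open.

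\begin{thebibliography}{99}
\bibitem{AMP} B. Adcock, G. Maier, R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\bibitem{ACCG} N. Alger, B. Christierson, P. Chen, O. Ghattas. Tucker tensor train Taylor series. arXiv:2603.21141, 2026.
\bibitem{BCD} M. Bachmayr, A. Cohen, W. Dahmen. Parametric PDEs: sparse or low-rank approximations? \emph{IMA J. Numer. Anal.} 38, 2018.
\bibitem{BNS} M. Bachmayr, A. Nouy, R. Schneider. Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474, 2021.
\bibitem{BNK} F. Bonizzoni, F. Nobile, D. Kressner. Tensor train approximation of moment equations for elliptic equations with lognormal coefficient. \emph{Comput. Methods Appl. Mech. Engrg.} 308, 2016.
\bibitem{BFN} S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.
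\bibitem{CCS} A. Chkifa, A. Cohen, Ch. Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. \emph{J. Math. Pures Appl.} 103, 2015.
\bibitem{DJ} D. L. Donoho, I. M. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 1998.
\bibitem{DLM} D. L. Donoho, R. C. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1990.
\bibitem{EPGB} D. Elbr\"achter, D. Perekrestenko, P. Grohs, H. B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{Gra} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{HSZ} L. Herrmann, Ch. Schwab, J. Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. \emph{Adv. Comput. Math.} 50, 2024.
\bibitem{HWZ} L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.
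\bibitem{KPRS} G. Kutyniok, P. Petersen, M. Raslan, R. Schneider. A theoretical analysis of deep neural networks and parametric PDEs. \emph{Constr. Approx.} 55, 2022.
\bibitem{OS} S. Okumoto, T. Suzuki. Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. \emph{ICLR}, 2022.
\bibitem{Ose} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{RWZ} N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. arXiv preprint, December 2024.
\bibitem{SU} R. Schneider, A. Uschmajew. Approximation rates for the hierarchical tensor format in periodic Sobolev spaces. \emph{J. Complexity} 30, 2014.
\bibitem{SZ} Ch. Schwab, J. Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. \emph{Anal. Appl.} 17, 2019.
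\bibitem{Suz} T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. \emph{ICLR}, 2019.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}
\subsection{Emulation of Circuits}
\begin{lemma}\label{lem:emulate}
Fix $c_0\ge1$ and let $N\ge2$. Consider a circuit of cost $H\le N^{c_0}$ and depth at most $c_0\log N$. There is a ReLU network with parameters in $[-1,1]$, depth at most $C\log^3N$, and size and width at most $CH\log^3N$, whose output is within Euclidean distance $N^{-c_0}$ of that of the circuit, uniformly on $U$.
\end{lemma}
\begin{proof}
We use the following facts about networks with parameters in $[-1,1]$; see \cite[Proposition III.3 and Lemma A.1]{EPGB} and \cite[Appendix C]{RWZ}. Multiplication on $[-B,B]^2$ can be approximated to accuracy $\epsilon_0<1/2$ with depth and size $O(\log(B/\epsilon_0))$, for $B\ge1$. Multiplication by a constant $\alpha$ can be realized exactly with depth and size $O(\log(2+|\alpha|))$. The identity can be realized with any depth and proportional size. Sparse concatenation preserves the bound on the parameters.

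Replace each product gate by such a network with $B=2N^{c_0}$. As long as it is at most one, the largest error $e_l$ among gates of depth at most $l$ satisfies $e_{l+1}\le4N^{2c_0}e_l+\epsilon_0$. Hence it suffices to take $\log(1/\epsilon_0)=C\log^2N$. Each gate then requires depth $O(\log^2N)$, and each edge is padded by an identity network of depth $O(\log^3N)$.
\end{proof}

\subsection{Sign Tensors and Triangular Systems}
The next lemma is a standard estimate of Kahane--Salem--Zygmund type. We identify tensors with multilinear forms on $\R^m$.

\begin{lemma}\label{lem:signs}
For every $\ell\in\N$ there is $C_\ell$ such that, for all $m$, the set $\cA_\ell$ of tensors in $\{\pm1\}^{m^\ell}$ with norm at most $C_\ell\sqrt m$ contains at least half of all sign tensors. The entries of a uniformly chosen $T\in\cA_\ell$ are centered and pairwise uncorrelated.
\end{lemma}
\begin{proof}
The unit sphere has a $\frac1{2\ell}$-net with at most $(4\ell+1)^m$ points. The norm of $T$ is at most twice the maximum of $|T|$ over $\ell$-tuples from this net. For independent signs and a fixed tuple, Hoeffding's inequality bounds the probability of $|T|>\lambda$ by $2e^{-\lambda^2/2}$. A union bound gives the first claim. The second follows because $\cA_\ell$ is invariant under changing the sign of any slice.
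\end{proof}

\begin{lemma}\label{lem:cascade}
Let $V_0,\dots,V_\ell$ be Euclidean spaces, let $f\in V_0$ be a unit vector, and let $\cC:V_\ell\to\Y_t$ have norm at most one. Let $A_a(x):V_{a-1}\to V_a$ be linear maps that are homogeneous polynomials in $x$, of degrees between $1$ and $k-1$, given by multilinear maps of norm at most $C_0$. Then
\[
x\mapsto c\,\cC A_\ell(x)\cdots A_1(x)f
\]
belongs to $\cS_k(2)$ for some $c>0$ depending only on $C_0,k,\ell,r,R$. It arises from an equation $A(x)u=f$ as in Theorem \ref{thm:minimax} (ii).
\end{lemma}
\begin{proof}
On $V=W=V_0\oplus\dots\oplus V_\ell$, set
\[
A(x)u=u-\epsilon\,(0,A_1(x)u_0,\dots,A_\ell(x)u_{\ell-1}).
\]
Since $K$ is bounded, a small $\epsilon$ ensures that $\|A(x)-I\|\le\frac12$ on $K$ and that the multilinear parts of $A(x)u-f$ have norm at most one. Then $\|A(x)^{-1}\|\le2$ and $\|u(x)\|\le2$. The last component of the solution is $\epsilon^\ell A_\ell(x)\cdots A_1(x)f$.
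\end{proof}

\section{Proofs of Section \ref{sec:regression}}\label{app:stat}
\subsection{Proof of Theorem \ref{thm:minimax} (i)}
Let $\mathcal H(\rho)$ be the metric entropy of $\bG(N)$ in the supremum norm on $K$, and let $L=\lceil\log^4N\rceil$. By \cite[Lemma 3.12]{RWZ}, $\bG(N)$ is compact in this norm, and
\begin{equation}\label{eq:entropy}
\mathcal H(\rho)\le(N+1)\log\big(2^{L+6}L^2N^{L+4}\max\{1,\rho^{-1}\}\big)\le CN\big(\log^5N+\log_+\rho^{-1}\big).
\end{equation}
Moreover $\|G-G_0\|_\infty\le F_\infty:=5M^2$ for all $G\in\bG(N)$. Under these conditions, \cite[Theorem 2.5 and Corollary 2.7]{RWZ} give the following, with a universal constant $C$. Let $\Psi(\delta)\ge\int_0^\delta\mathcal H(\rho/2)^{1/2}\,d\rho$ with $\Psi(\delta)/\delta^2$ non-increasing, and suppose that $\sqrt n\delta_n^2\ge C\sigma\Psi(\delta_n)$ and $n\delta_n^2\ge CF_\infty^2\mathcal H(\delta_n)$. Then a measurable ERM exists, and each one satisfies
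\[
\E_{G_0}\|\hat G_n-G_0\|_\ltg^2\le C\Big(\delta_n^2+\frac{\sigma^2+F_\infty^2}n\Big)+8\inf_{G\in\bG(N)}\|G-G_0\|_\ltg^2.
\]
By \eqref{eq:entropy} we may take $\Psi(\delta)=C\delta\sqrt{N(\log^5N+\log_+\delta^{-1})}$ and $\delta_n^2=CN\log^5(n)/n$. The claim now follows from Theorem \ref{thm:approx} and the choice of $N$.\qed

\subsection{Proof of Theorem \ref{thm:minimax} (ii)}\label{app:lower}
Fix $m\in\N$. For $a\in\N$, define $E_a:\X\to\R^m$ by
\[
E_ax=m^{-r}(z_j)_{(a-1)m<j\le am},\qquad z_j=j^r\langle x,\psi_j\rangle/R.
\]
Then $\|E_a\|\le a^r/R$, independently of $m$. With $e_i$ the standard unit vectors, consider the three families
\begin{align}
G_T(x)&=c\,m^{-t-1/2}\sum_{i\le m}T_i\,\eta_i,&&T\in\cA_1,\label{eq:famA}\\
G_T(x)&=c\,m^{-t-1/2}\sum_{i\le m}T(E_1x,\dots,E_kx,e_i)\,\eta_i,&&T\in\cA_{k+1},\label{eq:famB}\\
G_T(x)&=c\,m^{-1/2}\,T(E_1x,\dots,E_{k+1}x)\,\eta_1,&&T\in\cA_{k+1}.\label{eq:famC}
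\end{align}
All three are covered by Lemma \ref{lem:cascade}, with $c$ independent of $m$ and $T$. For \eqref{eq:famA}, take $\ell=0$, $f=m^{-1/2}T$ and $\cC v=m^{-t}\sum_iv_i\eta_i$. For \eqref{eq:famB}, take the same $\cC$, $f=1\in\R$, and
\[
A_1(x)1=E_1x,\qquad A_2(x)v=m^{-1/2}T(v,E_2x,\dots,E_kx,\cdot).
\]
For \eqref{eq:famC}, append $A_3(x)v=\langle v,E_{k+1}x\rangle$ and let $\cC1=\eta_1$.

Let $H$ be the number of entries of $T$. Since the $E_a$ use disjoint sets of coordinates, in each case $G_T=\alpha\sum_{\iota=1}^HT_\iota\phi_\iota$ with $(\phi_\iota)$ orthonormal in $\ltg$. Up to constant factors, $H\alpha^2$ equals $m^{-2t}$, $m^{-2(ks+t)}$ and $m^{-2s(k+1)-1}$, respectively. Thus $H\alpha^2\simeq H^{-\kappa'}$, where $\kappa'$ runs through the three terms of the minimum in \eqref{eq:kappa}.

A Hamming ball of radius $H/4$ contains at most $2^He^{-H/8}$ sign tensors. By Lemma \ref{lem:signs}, a greedy choice therefore yields at least $\frac12e^{H/8}$ admissible tensors with
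\begin{equation}\label{eq:packing}
H\alpha^2\le\|G_T-G_{T'}\|_\ltg^2\le4H\alpha^2\qquad(T\ne T').
\end{equation}
The Kullback--Leibler divergence between the corresponding laws of the data is $n\|G_T-G_{T'}\|_\ltg^2/(2\sigma^2)$. Let $m\ge100$ be the smallest integer with $\alpha^2\le\sigma^2/(64n)$, so that $H\simeq n^{1/(\kappa'+1)}$. The divergences are then at most $H/32$. By Fano's inequality, every test errs with probability at least
\[
1-\frac{H/32+\log2}{H/8-\log2}\ge\frac12
\]
under some hypothesis. Hence the minimax risk over the family is at least $H\alpha^2/8\simeq n^{-\kappa'/(\kappa'+1)}$. Choosing the family with $\kappa'=\kappa_k$ proves the claim.\qed

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}
\paragraph*{Upper bound.}
Let $(\phi_\iota)$ be an orthonormal basis of the space in Proposition \ref{prop:poly} (i). The statistic $n^{-1}\sum_i\langle y_i,\phi_\iota(x_i)\rangle$ is unbiased for $\langle G_0,\phi_\iota\rangle_\ltg$ and has variance at most $(M^4+\sigma^2)/n$. The resulting projection estimator is linear and has risk at most $CN^{-\kappa_\infty+\tau}+CN/n$. Take $N=\lceil n^{1/(\kappa_\infty+1)}\rceil$.

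\paragraph*{Lower bound.}
If $t\le s$, the family \eqref{eq:famA} gives the bound for all estimators. Otherwise fix $\ell\ge2$, and let $T^1,\dots,T^\ell$ be independent and uniform in $\cA_3$. Apply Lemma \ref{lem:cascade} with $k=2$, $V_a=\R^m$, $f=e_1$, $\cC v=v_1\eta_1$ and
\[
A_a(x)v=m^{-1/2}T^a(E_ax,v,\cdot).
\]
This gives a random element $G_0=\sum_{\mathbf j\in\{1,\dots,m\}^\ell}\theta_{\mathbf j}\phi_{\mathbf j}$ of $\cS_2$, where
\[
\phi_{\mathbf j}=3^{\ell/2}\prod_{a=1}^\ell z_{(a-1)m+j_a}\,\eta_1,\qquad
\theta_{\mathbf j}=c\,m^{-\ell r-\ell/2}\sum_{i_1,\dots,i_{\ell-1}}\ \prod_{a=1}^\ell T^a_{j_a,i_{a-1},i_a},
\]
and $i_0=i_\ell=1$. The $\phi_{\mathbf j}$ are orthonormal. By Lemma \ref{lem:signs}, the $\theta_{\mathbf j}$ are centered and uncorrelated, and
\begin{equation}\label{eq:flat}
\E\theta_{\mathbf j}^2=\vartheta:=c^2m^{-2\ell r-1},\qquad|\theta_{\mathbf j}|\le Cm^{-\ell r}.
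\end{equation}
The second bound holds because each matrix $m^{-1/2}T^a(e_j,\cdot,\cdot)$ has norm at most $C_3$.

Condition on the design, consider \eqref{eq:linear} with $\phi=\phi_{\mathbf j}$, and put $\lambda=\sum_i\langle\phi_{\mathbf j}(x_i),h_i\rangle$. Then $\lambda^2\le3^\ell n\sum_{i\ge1}\|h_i\|^2$. Averaging over the noise and over $G_0$, and using that all terms are uncorrelated, we obtain
\[
\E\big(\langle\tilde G,\phi_{\mathbf j}\rangle_\ltg-\theta_{\mathbf j}\big)^2\ge\vartheta(1-\lambda)^2+\frac{\sigma^2\lambda^2}{3^\ell n}\ge\frac14\min\Big\{\vartheta,\frac{\sigma^2}{3^\ell n}\Big\}.
\]
Choose $m=\lceil n^{1/(2\ell r+1)}\rceil$ and sum over $\mathbf j$. The maximal risk is at least $cm^\ell/n\simeq n^{-\kappa'/(\kappa'+1)}$ with $\kappa'=2s+1/\ell$. Taking $\ell$ large finishes the proof.\qed

\section{Proofs of Section \ref{sec:approx}}\label{app:approx}
\subsection{Proof of Lemma \ref{lem:extension}}
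Complexify $\cN$. On bounded sets, its derivatives are bounded in terms of $k$ and $M$. Hence there are $\varrho,\varrho'>0$, depending only on $k,M,r,R$, with the following property. For $x_0\in K$ and $\|x-x_0\|<2\varrho$, the map
\[
v\mapsto v-\partial_u\cN(x_0,u(x_0))^{-1}\cN(x,v)
\]
sends the closed ball of radius $\varrho'$ around $u(x_0)$ into itself, and its derivative there has norm at most $\frac12$. Its fixed point $u_{x_0}(x)$ is a uniform limit of polynomials in $x$, and thus holomorphic. It solves the equation, and $\|\partial_u\cN(x,u_{x_0}(x))^{-1}\|\le2M$.

By local uniqueness, two continuous nonsingular solution branches over a connected set agree if they agree at one point. Therefore $u_{x_0}=u$ on the convex set $K\cap B(x_0,2\varrho)$. If $B(x_0,\varrho)$ and $B(x_1,\varrho)$ intersect, then $u_{x_0}(x_1)=u(x_1)=u_{x_1}(x_1)$, so $u_{x_0}=u_{x_1}$ on $B(x_0,2\varrho)\cap B(x_1,2\varrho)$. The local solutions thus define the extension to $O$.

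Finally, expand $\cN(x+h,u(x+h))=0$ around $(x,u(x))$. This gives \eqref{eq:fixed} with
\[
B_1h=\big(h,-(\partial_u\cN)^{-1}\partial_x\cN h\big),\qquad B_j=\big(0,-(\partial_u\cN)^{-1}D^j\cN/j!\big).\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:compress}}
Write $\Pi=\Pi(w)$. The polynomial $Q$ has at most $\Pi$ monomials, with coefficients of norm at most one. It can therefore be evaluated at cost $C(p+1)q\Pi$. If $q\Pi\le D^{k+1}$, we take $\tilde Q=Q$. This covers $p=0$, so from now on $p\ge1$ and $q\Pi>D^{k+1}$.

\medskip\noindent\textbf{Step 1: a single tree.}
We claim that for every $F\in\cT(w)$ and $D'\in\N$ there is $F'\in\cT(w)$ of rank at most $D'$ with
\begin{equation}\label{eq:trunc}
\cn{F-F'}\le3^p\,\Pi^{-s}(D')^{-1/2}.
\end{equation}
Fix a vertex $e$, and let $\Pi_e$ be the product of the $m_a$ over the leaves of its subtree. By multilinearity, $F(z)=W(z)v_e(z)$, where $W(z):V_e\to\IC^q$ is linear. If all $|z_j|\le1$, then
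\[
\|v_e(z)\|\le\Pi_e^{-s},\qquad\|W(z)\|_{\rm HS}\le(\Pi/\Pi_e)^{-s}.
\]
Write $W=\sum_\mu W_\mu z^\mu$ and $v_e=\sum_\lambda v_\lambda z^\lambda$. Then $\sum_\mu\|W_\mu\|_{\rm HS}^2\le(\Pi/\Pi_e)^{-2s}$, and the positive operator $\Sigma=\sum_\lambda v_\lambda v_\lambda^*$ has trace at most $\Pi_e^{-2s}$. Let $P$ be the orthogonal projection onto its $D'$ leading eigenvectors, or onto its range if that is smaller. Then
\begin{equation}\label{eq:tail}
\|(I-P)\Sigma(I-P)\|\le\Pi_e^{-2s}/D'.
\end{equation}
If $e$ is a leaf $a$ with $m_a>D'$, we take $P=0$ instead. Then \eqref{eq:tail} still holds, because $\Sigma=T_aT_a^*$ has norm at most $m_a^{-2r}=m_a^{-2s}/m_a$.

A multi-index of order $p$ can be written as $\mu+\lambda$ in at most $2^p$ ways. By Cauchy--Schwarz and \eqref{eq:tail},
\[
\cn{W(I-P)v_e}^2\le2^p\sum_{\mu,\lambda}\|W_\mu(I-P)v_\lambda\|^2
=2^p\sum_\mu\operatorname{tr}\big(W_\mu(I-P)\Sigma(I-P)W_\mu^*\big)\le\frac{2^p\,\Pi^{-2s}}{D'}.
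\]
Replacing $T_e$ by $PT_e$ and $V_e$ by the range of $P$ preserves all bounds in Definition \ref{def:tree}. We do this successively at each of the fewer than $2p$ vertices, always using the current tree. Since $2p\,2^{p/2}\le3^p$, we obtain \eqref{eq:trunc}.

A tree polynomial of rank at most $D'$ can be evaluated from the leaves to the root in orthonormal coordinates. Each vertex requires $O((D')^{k+1})$ gates and edges, and the output map requires $O(qD')$. All coefficients and values are bounded by a constant, and the depth is $O(p)$.

\medskip\noindent\textbf{Step 2: convex combinations.}
Write $Q=\E F$, where $F$ is a random element of $\cT(w)$ with finitely many values. Let $F^{(0)}=0$. For $1\le i\le b$, let $F^{(i)}$ be the approximation from Step 1 with rank $D_i=\lceil D^{i/b}\rceil$. With $\zeta=3^p\Pi^{-s}$, we have $\cn{F-F^{(i)}}\le\zeta D^{-i/(2b)}$ for $0\le i\le b$. Hence
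\[
\Delta_i:=F^{(i)}-F^{(i-1)}\in2\cK(w),\qquad\cn{\Delta_i}\le2\zeta D^{-(i-1)/(2b)}.
\]
The mean of $n_i=\lceil D^{1-(i-1)/b}\rceil$ independent copies of $\Delta_i$ has variance at most $4\zeta^2/D$ in the Hilbert norm $\cn\cdot$. So some realization $\bar\Delta_i$ of this mean satisfies $\cn{\bar\Delta_i-\E\Delta_i}\le2\zeta D^{-1/2}$. Set $\tilde Q=\sum_{i=1}^b\bar\Delta_i$. Then $\tilde Q\in2b\,\cK(w)$ and $\cn{Q-\tilde Q}\le(2b+1)\zeta D^{-1/2}$. Since $n_iD_i\le4D^{1+1/b}$, $D_i\le2D$ and $q\le D$, the cost is at most
\[
C\sum_{i=1}^bn_i\big(pD_i^{k+1}+qD_i\big)\le C(p+1)D^{k+1+1/b}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:center}}
The functions $\cZ z^\nu$ have $L^2(\pi)$-norm at most one, and they are orthogonal if the supports of the multi-indices differ. At most $2^p$ multi-indices of order $p$ share a given support. Cauchy--Schwarz gives the first claim.

The right-hand side of \eqref{eq:center} is convex, so we may assume that $Q\in\cT(w)$. Expand $Q$ by multilinearity into the monomials $\prod_az_{j_a}$ with $j_a\in I_{m_a}$. Multiplying out the definition of $\cZ$ gives
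\[
\cZ\prod_{a=1}^pz_{j_a}=\sum_S(-1)^{\#\{j_a:\,a\in S\}}\,\E_\pi\Big[\prod_{a\in S}z_{j_a}\Big]\prod_{a\notin S}z_{j_a},
\]
where $S$ runs over the subsets of $\{1,\dots,p\}$ for which $\{j_a:a\in S\}$ and $\{j_a:a\notin S\}$ are disjoint. Therefore
\[
\cZ Q-Q=\sum_{S\ne\emptyset}\ \sum_{\mathbf j=(j_a)_{a\in S}}\pm\,\E_\pi\Big[\prod_{a\in S}z_{j_a}\Big]\,Q_{S,\mathbf j}.
\]
Here $Q_{S,\mathbf j}$ is obtained by feeding the unit vector $e_{j_a}$ into each leaf $a\in S$, and setting the coordinates $\{j_a:a\in S\}$ to zero in all other leaves.

Setting coordinates to zero does not increase the norm of a leaf map. A leaf $a\in S$ now carries a constant vector of norm at most $m_a^{-r}$. Absorb all constant vectors into their parents, and merge each vertex that has only one remaining child with that child. This shows that
\[
Q_{S,\mathbf j}\in\Big(\prod_{a\in S}m_a^{-r}\Big)\,\cT(w\setminus S).
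\]
All moments of $\pi$ are nonnegative. By the inequalities of H\"older and Khintchine, their sum satisfies
\[
\sum_{\mathbf j}\E_\pi\prod_{a\in S}z_{j_a}=\E_\pi\prod_{a\in S}\ \sum_{j\in I_{m_a}}z_j\le\prod_{a\in S}\Big\|\sum_{j\in I_{m_a}}z_j\Big\|_{L^{|S|}(\pi)}\le\prod_{a\in S}\sqrt{|S|\,m_a}.
\]
Since $m_a^{1/2-r}\le J^{-s}$, this proves \eqref{eq:center}.\qed

\subsection{Proof of Proposition \ref{prop:compress}}
For $0\le l\le p$, let $\cB_l$ be the convex hull of the union of the sets $\cK(w')$, over the subwords $w'$ of $w$ of length at most $l$. Let $\cB_{-1}=\{0\}$. Every $F\in\cB_l$ is a convex combination $\sum_{w'}\mu_{w'}F_{w'}$ of at most $2^p$ elements $F_{w'}\in\cK(w')$. Apply Lemma \ref{lem:compress} to $F_{w'}$ with
\[
D=(\epsilon\,\Pi(w')^s)^{-2}\ge q,
\]
and set $\tilde F=\sum_{w'}\mu_{w'}\tilde F_{w'}$. Define $F'$ by
\begin{equation}\label{eq:recursion}
F=\tilde F+\cZ(F-\tilde F)+F'.
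\end{equation}
The first part of Lemma \ref{lem:center}, applied to each $F_{w'}-\tilde F_{w'}$, gives $\|\cZ(F-\tilde F)\|_{L^2(\pi)}\le C2^{p/2}3^p\epsilon$. Moreover $F_{w'}-\tilde F_{w'}\in3b\,\cK(w')$, and
\[
3b\sum_{d=1}^p\binom pd\big(\sqrt d\,J^{-s}\big)^d\le3b\sum_{d\ge1}(epJ^{-s})^d\le18bpJ^{-s}\le1.
\]
Hence \eqref{eq:center} shows that $F'\in\cB_{l-1}$.

Start with $F=Q\in\cB_p$ and apply \eqref{eq:recursion} repeatedly to the remainder $F'$, which vanishes after $p+1$ steps. The sum $\tilde Q$ of the $p+1$ approximants has the stated error. It is a linear combination of at most $(p+1)2^p$ circuits from Lemma \ref{lem:compress}, which gives the bounds on cost and depth.\qed

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:main}
We begin with the upper bound. Since $\|\cdot\|_{\Y_r}\le\|\cdot\|_{\Y_t}$ for $t\ge r$, and $\kappa_k$ is constant in this range, we may assume that $t\le r$. We may also assume that $N$ is large, because $0\in\bG(N)$. Fix $\tau_0\in(0,1)$ and $b\in\N$. Put $\kappa=\kappa_k$ and $\delta=N^{-\kappa/2}$, and let $J$ be the power of two with $\log^2N\le J<2\log^2N$. Split $z=(z',z'')$, where $z'=(z_j)_{j<J}$.

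\medskip\noindent\textbf{Step 1: the leading coordinates.}
Since $r>1$, we can fix $\beta\in(r/2,s)$. With $\varrho$ from Lemma \ref{lem:extension}, fix $J_0\ge1$ such that $R^2\sum_{j>J_0}j^{2\beta-2r}\le\varrho^2/4$. Expand
\[
G_0(\sx(z))=\sum_{\nu\in\N_0^{J-1}}\ \sum_{i\in\N}g_{\nu,i}(z'')\,L_\nu(z')\,\eta_i.
\]
As a function of any single $z_j$, the left-hand side is holomorphic and bounded on a fixed complex neighbourhood of $[-1,1]$, uniformly in the other coordinates. By Bernstein's theorem, polynomials in $z_j$ approximate it at an exponential rate. For a suitable $C_0$, we therefore make an $L^2$-error of at most $C\delta$ by restricting the sum to
\[
\cF=\{\nu\in\N_0^{J-1}:\ \nu_j\le C_0\log N\text{ for all }j\le J_0\}.
\]

Let $z_j$ be uniform on $[-1,1]$ and $\omega_j$ uniform on the unit circle, all independent, for $j<J$. Rodrigues' formula and integration by parts give
\begin{equation}\label{eq:rodrigues}
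\E\big[f\big(z_j+\rho\,\omega_j(1-z_j^2)\big)\,\bar\omega_j^{\,l}\big]=\frac{\rho^l}{l!}\,\E\big[(1-z_j^2)^lf^{(l)}(z_j)\big]=\frac{(2\rho)^l}{\sqrt{2l+1}}\,\E[f(z_j)L_l(z_j)]
\end{equation}
whenever $f$ is holomorphic near the closed $\rho$-neighbourhood of $[-1,1]$. Define $\xi_j=z_j$ for $j\le J_0$, and $\xi_j=z_j+j^\beta\omega_j(1-z_j^2)$ for $J_0<j<J$. By the choice of $J_0$, the point $\sx(\xi,z'')$ lies within distance $\varrho/2$ of $K$. Put
\[
\chi_\nu=\prod_{j\le J_0}L_{\nu_j}(z_j)\prod_{J_0<j<J}\bar\omega_j^{\,\nu_j},\qquad
\lambda_\nu=\prod_{J_0<j<J}\frac{(2j^\beta)^{\nu_j}}{\sqrt{2\nu_j+1}}\ge\prod_{J_0<j<J}j^{\beta\nu_j}.
\]
The random variables $\chi_\nu$ are orthonormal. Applying \eqref{eq:rodrigues} in each coordinate $J_0<j<J$ yields
\begin{equation}\label{eq:coef}
g_{\nu,i}(z'')=\lambda_\nu^{-1}\,\E\big[\chi_\nu\,\langle G_0(\sx(\xi,z'')),\eta_i\rangle\big].
\end{equation}

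For $\Lambda\in\{1,2,4,\dots\}$, let $\Gamma_\Lambda=\{(\nu,i)\in\cF\times\N:\ \Lambda\le\lambda_\nu i^t<2\Lambda\}$. Since $t\le r$ and $\lambda_\nu\ge1$, we have $|\Gamma_\Lambda|\le(2\Lambda)^{1/t}Z$, where
\[
Z:=\sum_{\nu\in\cF}\lambda_\nu^{-1/r}\le(1+C_0\log N)^{J_0}\prod_{J_0<j<J}\frac1{1-j^{-\beta/r}}\le(1+C_0\log N)^{J_0}\exp\big(CJ^{1-\beta/r}\big).
\]
As $\beta>r/2$, this gives $Z=N^{o(1)}$. We set $q=q(\Lambda)=\lceil(2\Lambda)^{1/t}Z\rceil$ and regard $\IC^{\Gamma_\Lambda}$ as a subspace of $\IC^q$.

\medskip\noindent\textbf{Step 2: expansion in trees.}
Use the expansion of Section \ref{sec:trees} at the point $\sx(\xi,0)$, with increment $h=\sx(0,z'')$. For large $N$ we have $\|h\|<\varrho/2$, so the Taylor series converges. Splitting $h$ into dyadic blocks at every leaf gives
\begin{equation}\label{eq:treesum}
G_0(\sx(\xi,z''))=\sum_\ft G_\ft(\xi,z'').
\end{equation}
Here $\ft$ runs over the ordered trees whose leaves are labelled by a word $w=w_\ft$ of length $p=p_\ft$. The empty tree stands for the constant term. After normalizing the maps at all vertices, we can write
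\[
G_\ft(\xi,z'')=C_1^{p+1}\,\cC_\ft\,v_{\rm root}(z''),
\]
where $C_1\ge1$ is a constant, $\cC_\ft$ maps into the complexification of $\Y_t$ with norm at most one, and $v_{\rm root}$ is as in Definition \ref{def:tree}, with maps depending continuously on $\xi$. For the empty tree, $v_{\rm root}$ is a vector of norm at most one. For large $N$,
\begin{equation}\label{eq:summable}
\sum_{\ft,\Lambda}C_1^{p_\ft+1}\big(\Lambda\Pi(w_\ft)^s\big)^{-\tau_0}\le C\sum_{p\ge0}\Big(16\,C_1\sum_{l\ge0}(2^lJ)^{-s\tau_0}\Big)^p\le C.
\end{equation}
In particular, \eqref{eq:treesum} converges absolutely and uniformly. By \eqref{eq:coef}, we have $(g_{\nu,i})_{(\nu,i)\in\Gamma_\Lambda}=\sum_\ft Q_{\ft,\Lambda}$, where
\[
Q_{\ft,\Lambda}(z''):=\Big(\lambda_\nu^{-1}\,\E\big[\chi_\nu\langle G_\ft(\xi,z''),\eta_i\rangle\big]\Big)_{(\nu,i)\in\Gamma_\Lambda}.
\]

We need two bounds on these polynomials. First, $\lambda_\nu^{-1}\le i^t/\Lambda$ on $\Gamma_\Lambda$, so Bessel's inequality gives
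\begin{equation}\label{eq:sup}
\|Q_{\ft,\Lambda}(z'')\|\le\Lambda^{-1}\big(\E\|G_\ft(\xi,z'')\|_{\Y_t}^2\big)^{1/2}\le C_1^{p+1}\Lambda^{-1}\Pi(w)^{-s}.
\end{equation}
Second, the random linear map $v\mapsto(\lambda_\nu^{-1}\chi_\nu\langle\cC_\ft v,\eta_i\rangle)_{(\nu,i)\in\Gamma_\Lambda}$ has squared Hilbert--Schmidt norm at most $\Lambda^{-2}\sum_{(\nu,i)\in\Gamma_\Lambda}|\chi_\nu|^2$. Its expected Hilbert--Schmidt norm is therefore at most $\sqrt q/\Lambda$. A convex subset of a finite-dimensional space contains the mean of every bounded random vector with values in it. Hence
\begin{equation}\label{eq:hull}
Q_{\ft,\Lambda}\in C_1^{p+1}\sqrt q\,\Lambda^{-1}\,\cK(w).
\end{equation}

\medskip\noindent\textbf{Step 3: discarding small terms.}
We keep the pairs $(\ft,\Lambda)$ with
\begin{equation}\label{eq:kept}
\delta\,\Lambda\,\Pi(w_\ft)^s\le1.
\end{equation}
By \eqref{eq:summable}, there are at most $C\delta^{-\tau_0}$ such pairs. By \eqref{eq:summable}, \eqref{eq:sup} and the orthonormality of the $L_\nu\eta_i$, discarding all other pairs causes an $L^2$-error of at most $C\delta^{1-\tau_0}$. A kept pair satisfies $J^{sp}\le\delta^{-1}$, so $p\le C\log N/\log\log N$. Thus $C^p=N^{o(1)}$ for every constant $C$, and $J^s\ge\log N\ge18bp$ for large $N$.

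\medskip\noindent\textbf{Step 4: compressing the remaining terms.}
For a kept pair, normalize $Q_{\ft,\Lambda}$ according to \eqref{eq:hull} and apply Proposition \ref{prop:compress} with $\epsilon=\delta\Lambda/\sqrt q$. This is admissible by \eqref{eq:kept}. After undoing the normalization, we obtain an approximation of $Q_{\ft,\Lambda}$ with $L^2$-error at most $N^{o(1)}\delta$.

To bound the cost, let $1\le\Pi\le\Pi(w)$, and put
\[
q_0=\Lambda^{1/t},\qquad\Theta=(\delta\Lambda\Pi^s)^{-2}\ge1,\qquad H=\min\{(\Theta q_0)^{k+1},\ q_0\Pi\}.
\]
Since $(\epsilon\Pi^s)^{-2}=\Theta q$ and $q\le N^{o(1)}q_0$, the minimum in Proposition \ref{prop:compress} is at most $N^{o(1)}H$. By the definition of $\Theta$,
\[
N^\kappa=\Theta\,q_0^{2t}\,\Pi^{2s}.
\]
If $t\le s$, the right-hand side is at least $(q_0\Pi)^{2t}\ge H^\kappa$. If $s\le t\le r$, then $0\le2(t-s)\le1$, and the right-hand side is at least
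\[
(\Theta q_0)^{2(t-s)}(q_0\Pi)^{2s}\ge H^{\frac{2(t-s)}{k+1}+2s}=H^\kappa.
\]
In both cases $H\le N$. Each kept pair thus has cost at most $N^{1+1/b+o(1)}$.

\medskip\noindent\textbf{Step 5: the network.}
Multiply the component $(\nu,i)$ of each approximant by $L_\nu(z')$, sum over $\nu$ and over the kept pairs for each $i$, and take real parts. For a kept pair, $\Lambda\le\delta^{-1}$, and $\kappa\le2t$ gives $\Lambda^{1/t}\le N$. Hence $|\Gamma_\Lambda|\le N^{1+o(1)}$, and every $(\nu,i)\in\Gamma_\Lambda$ satisfies $i\le CN$ and $|\nu|\le C\log N$. By the three-term recurrence, $L_\nu$ is computed with $O(\log N)$ gates, whose values are at most $3^{|\nu|}\le N^C$. We obtain a circuit of depth $O(\log N)$ with
\begin{equation}\label{eq:final}
\text{at most }\delta^{-\tau_0}N^{1+1/b+o(1)}\text{ gates and edges},\qquad L^2\text{-error at most }\delta^{1-\tau_0}N^{o(1)}.
\end{equation}
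The first bound also holds for its input and output indices, and its coefficients and values are at most $N^C$.

Next we enforce the range constraint. Replace the output $v$ by $\varphi(\|v\|_2^2)v$, where $\varphi$ equals $1$ on $[0,4M^4]$, vanishes on $[9M^4,\infty)$, and is linear in between. The new output has norm at most $3M^2$. Since $\|G_0\|_\infty\le M^2$, the pointwise error grows by a factor of at most four.

Now apply Lemma \ref{lem:emulate}, with $c_0$ so large that $N^{-c_0}\le\delta$. In its proof, the coefficients and values enter only through the bound $N^{c_0}$. The size and width of the network therefore exceed the first bound in \eqref{eq:final} by a factor $O(\log^3N)$. The depth is $O(\log^3N)$, and the range is bounded by $4M^2$. Since $\tau_0$ and $1/b$ can be taken arbitrarily small, reparametrizing $N$ proves the upper bound.

\medskip\noindent\textbf{Step 6: the lower bound.}
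Take the packing \eqref{eq:packing} with $\kappa'=\kappa_k$ and $H\simeq C_2N\log^5N$. Its separation is $\Delta=\sqrt H\alpha\simeq H^{-\kappa_k/2}$. If $C_2$ is large, then by \eqref{eq:entropy}, $\bG(N)$ has a $\Delta/4$-net with fewer than $\frac12e^{H/8}$ points. So some element of the packing has distance at least $\Delta/4$ from $\bG(N)$.\qed

\subsection{Proof of Proposition \ref{prop:poly}}
(i) We may again assume that $t\le r$. Steps 1--3 of Appendix \ref{app:main} are valid for every $\kappa>0$, and we use them with $\kappa=\kappa_\infty$. They show that $G_0$ is within $C\delta^{1-\tau_0}$ of the span of the functions $(z'')^\mu L_\nu(z')\eta_i$. Here $(\ft,\Lambda)$ runs over the kept pairs, $(\nu,i)\in\Gamma_\Lambda$, and $(z'')^\mu$ is one of the at most $\Pi(w_\ft)$ monomials of type $w_\ft$. This space does not depend on $G_0$. By \eqref{eq:kept},
\[
\big(\Lambda^{1/t}\Pi(w_\ft)\big)^{\kappa_\infty}\le\Lambda^2\Pi(w_\ft)^{2s}\le N^{\kappa_\infty},
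\]
so its dimension is at most $\delta^{-\tau_0}N^{1+o(1)}$. Taking $\tau_0$ small and reparametrizing $N$ gives the claim.

(ii) If $t\le s$, use \eqref{eq:famA} with $m=2N$. Otherwise use the random operator of Appendix \ref{app:linear}, whose $\phi_{\mathbf j}$ belong to the basis $(L_\nu\eta_i)$. By \eqref{eq:flat}, some realization satisfies $\sum_{\mathbf j}\theta_{\mathbf j}^2\ge c^2m^{\ell-1-2\ell r}$, while each term is at most $Cm^{-2\ell r}$. Choose $m\simeq N^{1/(\ell-1)}$ with a sufficiently large constant. Then any $N$ terms capture at most half of the sum, and the squared error is at least of order
\[
m^{-2s\ell-1}\simeq N^{-(2s\ell+1)/(\ell-1)}.
\]
The exponent tends to $2s$ as $\ell\to\infty$.\qed

\end{document}
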